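# Integer matrix scaling and approximate permanents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the theorem of Linial, Samorodnitsky and Wigderson that a deterministic strongly polynomial algorithm approximates the permanent of every nonnegative $n\times n$ matrix within a factor $e^n$. Shortest augmenting paths scale the input until it lies just above an integer matrix with equal row and column sums. A count of edge colorings bounds the permanent of that integer matrix from below. Both ingredients are classical. Combined, they remove the need for a convergence estimate, a rounding analysis, and the van der Waerden theorem. The algorithm uses $O(n^5)$ exact operations.

## 1 Introduction

### 1.1 The permanent

**Background:** The permanent of an $n\times n$ matrix $A=(a_{ij})$ is

$$\operatorname{per}(A)=\sum_{\sigma\in S_n}\prod_{i=1}^n a_{i\sigma(i)}.$$

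For nonnegative matrices its exact evaluation is $\#P$-hard [22], although a randomized approximation scheme exists [14]. Linial, Samorodnitsky and Wigderson [16, Theorem 1.1] showed how to approximate it deterministically within $e^n$, in $\tilde O(n^5)$ operations. Heavier arguments have since reduced the factor attainable in deterministic polynomial time to $2^n$ [13], $2^{n/2}$ [1], $(1+\epsilon)^n$ for fixed $\epsilon>0$ [7], and $e^{o(n)}$ [15]. The algorithm of [7] is strongly polynomial, and relies for this on the preprocessing step of [16].

**Our results:** We reprove the theorem of [16] in the following form.

**Theorem 1.1:** *A deterministic algorithm, given any nonnegative $n\times n$ matrix $A$, computes a number $f(A)$ with*

$$\operatorname{per}(A)\le f(A)\le e^n\operatorname{per}(A)$$

*in $O(n^5)$ arithmetic operations and comparisons. If the entries of $A$ are rationals of at most $L$ bits each, then every number computed has $O(n^2(L+\log n))$ bits.*

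The plan is to multiply the rows and columns of $A$ by positive factors so that the resulting matrix $B$ satisfies

$$k_{ij}\le b_{ij}\le k_{ij}+1\qquad\text{for all } i,j, \tag{1}$$

where $K=(k_{ij})$ is a nonnegative integer matrix whose row and column sums are all *exactly* $m$. We show that when $m\ge 2n^2$ is a power of two,

$$\operatorname{per}(B)\le (m+n)^n\le 2m^n\le e^n\operatorname{per}(K)\le e^n\operatorname{per}(B). \tag{2}$$

So $2m^n$ estimates $\operatorname{per}(B)$, and undoing the scaling gives $f(A)$. Section 3 constructs $B$ and $K$. Section 4 proves the third inequality of (2), the only one that takes any work. The one result we import is Dijkstra's shortest path algorithm.

### 1.2 Matrix scaling

**Background:** The proof in [16] has five parts:

1. a preprocessing step, based on a heaviest perfect matching and linear programming duality;
2. a convergence estimate for Sinkhorn's alternating normalization of rows and columns;
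3. a truncation argument that keeps the numbers short;
4. the van der Waerden bound of Egorychev [9] and Falikman [10], which is quoted;
5. an extension of that bound to matrices that are only nearly doubly stochastic.

Later work has streamlined individual parts: see [5, Section 8.3] for the first, [4] for the second, and Gurvits's proof by stable polynomials [12] for the fourth.

Our construction comes from another source. Condition (1) with prescribed row and column sums is *biproportional apportionment* with rounding down, studied by Balinski and Demange [2]. The algorithm of Section 3 is a version of their tie-and-transfer method, whose complexity is analyzed in [23]. We write it as the successive shortest path method of [8, 21]. The closest earlier work is that of Rote and Zachariasen [17], who use such discretizations to scale a matrix of prescribed total $h$ to accuracy $\epsilon$ in $O(n^4(\log n+\log(h/\epsilon)))$ steps. We therefore make no claim to a speed record.

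The lower bound also has older roots. Bang [3] and Friedland [11] proved the bound $e^{-n}$ for doubly stochastic matrices before van der Waerden's conjecture was settled. Section 4 follows this line of argument, surveyed in [20]. It uses Schrijver's bound on edge colorings [18], proved by the pairing count associated with his bound on Eulerian orientations [19]. We merely keep an extra factor 2 in that count.

**Our results:** The contribution here is the way these pieces fit together. Instead of treating $B/m$ as a nearly doubly stochastic matrix, we keep the integer matrix $K$ beneath it. The sums of $K$ are exact, so part 5 disappears. The total of $K$ grows by one in each round, whatever the entries of $A$, so parts 1 and 2 disappear. The scaling factors telescope, so nothing is truncated. Finally, the extra factor 2 pays for the gap between $B$ and $K$, which lets a double count replace part 4.

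## 2 Preliminaries

A *line* of a matrix is a row or a column. The letter $i$ always names a row, $j$ names a column, and $u,v$ name either. A nonnegative integer matrix is *$m$-regular* if every line sums to $m$.

A *scaling* of $A$ is given by a positive number $p(v)$ for each of the $2n$ lines. It is the matrix $B$ with $b_{ij}=a_{ij}\,p(j)/p(i)$. Each term of the permanent meets each line once, so

$$\operatorname{per}(A)=\operatorname{per}(B)\cdot\frac{\prod_i p(i)}{\prod_j p(j)}. \tag{3}$$

The permanent of a nonnegative matrix is nondecreasing in each entry, and is at most the product of the row sums.

In our digraphs every arc has length at least 1, and the length of a path is the *product* of its arc lengths. The empty path has length 1. On $N$ vertices, Dijkstra's algorithm [6] finds the distances from a given set of vertices, and simple paths attaining them, in $O(N^2)$ operations. This is the usual algorithm with additions replaced by multiplications, so no logarithms are computed.

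The bit length of a rational refers to its expression in lowest terms. We put $0^0=1$. Comparing $\log g!$ with $\int_1^g\log x\,dx$ gives

$$e\,(g/e)^g\le g!\le eg\,(g/e)^g\qquad (g\ge1). \tag{4}$$

## 3 Integer scaling algorithm

The algorithm maintains an integer matrix $K$ and factors $p$, and $B$ always denotes the current scaling of $A$. A line is *deficient* if its sum in $K$ is less than $m$.

### 3.1 The IS algorithm

**IS**$(A,m)$

**Input:** A nonnegative $n\times n$ matrix $A$ and an integer $m\ge1$.

Set $K=0$, all $p(i)=1$, and all $p(j)=1/(1+\max A)$, where $\max A$ is the largest entry of $A$. Perform the following round $mn$ times.

1. Form a digraph on the $2n$ lines, with an arc $i\to j$ of length $(k_{ij}+1)/b_{ij}$ whenever $a_{ij}>0$, and an arc $j\to i$ of length $b_{ij}/k_{ij}$ whenever $k_{ij}>0$.
2. Compute the distance $d(v)$ from the set of deficient rows to each line $v$. Let $t$ be a deficient column with $d(t)$ least. If $d(t)=\infty$, report that $\operatorname{per}(A)=0$ and **stop**. Otherwise let $P$ be a simple path of length $d(t)$ from a deficient row to $t$.
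3. Multiply each $p(v)$ by $h(v)=\min\{d(v),d(t)\}$.
4. Add 1 to $k_{ij}$ for each arc $i\to j$ of $P$. Subtract 1 from $k_{ij}$ for each arc $j\to i$ of $P$.

**Output** $p$ and $K$.

### 3.2 Theorems

**Theorem 3.1:** *(Correctness and cost) In $O(mn^3)$ operations,* **IS** *either reports correctly that $\operatorname{per}(A)=0$, or finds a scaling $B$ of $A$ and an $m$-regular matrix $K$ satisfying (1).*

**Theorem 3.2:** *(Number size) If the entries of $A$ are rationals of at most $L$ bits each, then every number computed by* **IS** *has $O(n(L+\log m))$ bits.*

### 3.3 Proofs

**Proof of Theorem 3.1:** We claim that after $r$ rounds (1) holds, and $K$ is a nonnegative integer matrix with total $r$ and all line sums at most $m$. This is true for $r=0$.

Assume it for some $r<mn$. Then there are a deficient row and a deficient column. Moreover, (1) says precisely that every arc has length at least 1, since the inequalities belonging to absent arcs are trivial. So step 2 can be performed.

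Suppose first that $d(t)=\infty$. Let $R$ and $C$ be the sets of rows and columns at finite distance. No arc leaves $R\cup C$. Thus the nonzero entries of $A$ in the rows $R$ lie in the columns $C$, and the nonzero entries of $K$ in the columns $C$ lie in the rows $R$. No column in $C$ is deficient, while some row in $R$ is, so

$$m|C|=\sum_{i\in R,\ j\in C}k_{ij}<m|R|.$$

The rows $R$ of $A$ are therefore supported on fewer than $|R|$ columns, and $\operatorname{per}(A)=0$.

Now suppose that $d(t)<\infty$. Every arc $u\to v$, of length $\ell$ say, satisfies

$$h(v)\le \ell\,h(u),$$

because $d(v)\le\ell\,d(u)$ and $d(t)\le\ell\,d(t)$. Equality holds on the shortest path $P$, where $h=d$. Step 3 multiplies $b_{ij}$ by $h(j)/h(i)$, so it changes the length of $u\to v$ to $\ell\,h(u)/h(v)$. Hence all lengths remain at least 1, that is, (1) is preserved, and the lengths on $P$ become exactly 1.

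Consequently $b_{ij}=k_{ij}+1$ wherever step 4 raises $k_{ij}$, and $b_{ij}=k_{ij}\ge1$ wherever it lowers $k_{ij}$. So step 4 preserves both (1) and nonnegativity. It adds one to the sums of the two deficient lines at the ends of $P$, and leaves all other line sums unchanged. This proves the claim.

After $mn$ rounds the total of $K$ is $mn$, so $K$ is $m$-regular. Each round takes $O(n^2)$ operations. ∎

**Proof of Theorem 3.2:** Line sums never decrease, so a deficient line was deficient in all earlier rounds. Deficient rows have $h=1$, and deficient columns have $h=d(t)$. Hence at the start of round $r$ all deficient rows have $p=1$, and all deficient columns share one value $p=q_{r-1}$. Here $q_0=1/(1+\max A)$ and $q_r=q_{r-1}\,d(t)$.

For a path $Q$ with at most $2n$ arcs from a deficient row to $v$, let $\lambda(Q)$ be its length computed with $a_{ij}$ in place of $b_{ij}$. Since $k_{ij}\le m$, this number has $O(n(L+\log m))$ bits. The factors $p$ telescope along $Q$, so the true length of $Q$ is $\lambda(Q)/p(v)$.

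If $d(v)\le d(t)$, step 3 therefore resets $p(v)$ to $\lambda(Q)$, where $Q$ is a shortest path to $v$. In particular $q_r=\lambda(P)$. Every other $p(v)$ is multiplied by $q_r/q_{r-1}$. So after round $r$ we have $p(v)=w\,q_r/q_s$, where $w$ is the value given to $p(v)$ at its last reset, in round $s$, or its initial value, with $s=0$. This proves the bound for $p$. The bound follows for the entries of $B$, the arc lengths, and the path lengths formed by Dijkstra's algorithm. ∎

## 4 Approximating the permanent

It remains to bound $\operatorname{per}(K)$ from below.

**Proposition 4.1:** *If $m$ is a power of two and $K$ is an $m$-regular $n\times n$ matrix, then $\operatorname{per}(K)\ge 2(m/e)^n$.*

A *coloring* of a $D$-regular bipartite multigraph is an ordered partition of its edges into $D$ perfect matchings. Parallel edges are regarded as distinct. Apart from the factor $2^{D-1}$, the next lemma is Schrijver's [18].

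**Lemma 4.2:** *If $D$ is a power of two, then a $D$-regular bipartite multigraph with $n\ge1$ vertices on each side has at least*

$$c(D)=2^{D-1}\left(\frac{D!^2}{D^D}\right)^n$$

*colorings.*

**Proof:** We use induction, starting from $c(1)=1$. Let $D=2k$. A *split* paints each edge red or blue so that every vertex meets $k$ edges of each kind. A *pairing* divides the $2k$ edges at each vertex into $k$ pairs. There are $\big((2k)!/(2^kk!)\big)^{2n}$ pairings. Say that a split and a pairing *agree* if every pair has one red and one blue edge.

In a pairing, each edge has one partner at its left end and one at its right end. Following left and right partners alternately divides the edges into cyclic sequences of even length. Each sequence can be painted alternately in two ways, so the pairing agrees with at least two splits. On the other hand, a split agrees with exactly $k!^{2n}$ pairings. The number of splits is thus at least

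$$2\left(\frac{(2k)!}{2^k\,k!^2}\right)^{2n}.$$

Given a split, choose a coloring of the red graph and follow it by a coloring of the blue graph. Different choices give different colorings of the whole graph, and their number is at least

$$2\left(\frac{(2k)!}{2^k\,k!^2}\right)^{2n}c(k)^2
=2^{2k-1}\left(\frac{(2k)!}{(2k)^k}\right)^{2n}=c(2k).\qquad ∎$$

**Proof of Proposition 4.1:** Let $s$ be a power of two, and put $D=sm$ and $G=(g_{ij})=sK$. Consider the $D$-regular bipartite multigraph with $g_{ij}$ edges between row $i$ and column $j$.

A coloring determines a sequence of $D$ permutation matrices with sum $G$, and each such sequence comes from exactly $\prod_{i,j} g_{ij}!$ colorings. When $\operatorname{per}(G)^D$ is expanded as a sum over sequences of $D$ permutations, each such sequence contributes $\prod_{i,j}g_{ij}^{\,g_{ij}}$. Therefore

$$\operatorname{per}(G)^D\ge c(D)\prod_{i,j}\frac{g_{ij}^{\,g_{ij}}}{g_{ij}!}.$$

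By (4), we have $c(D)\ge 2^{D-1}(D/e^2)^{Dn}$, and $g^g/g!\ge e^g/(eD)$ for $0\le g\le D$. The entries of $G$ sum to $Dn$, so

$$\operatorname{per}(G)^D\ge \frac{2^{D}(D/e)^{Dn}}{2(eD)^{n^2}}.$$

Taking $D$-th roots and dividing by $s^n$ gives

$$\operatorname{per}(K)\ge 2(m/e)^n\cdot\big(2(eD)^{n^2}\big)^{-1/D}.$$

The last factor tends to 1 as $s\to\infty$. ∎

**Remark 4.3:** A reader willing to quote Egorychev and Falikman, as [16] does, can skip both of these proofs. Their theorem gives $\operatorname{per}(K)\ge m^n\,n!/n^n$, which exceeds $2(m/e)^n$ by (4).

**Proof of Theorem 1.1:** Let $m$ be the power of two with $2n^2\le m<4n^2$, and run **IS**$(A,m)$. If it reports that $\operatorname{per}(A)=0$, return $f(A)=0$. Otherwise return

$$f(A)=2m^n\cdot\frac{\prod_i p(i)}{\prod_j p(j)}.$$

By (1), the row sums of $B$ are at most $m+n$, so

$$\operatorname{per}(B)\le(m+n)^n\le m^ne^{n^2/m}\le m^n\sqrt e<2m^n.$$

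Again by (1), $K\le B$ entrywise, so Proposition 4.1 gives

$$2m^n\le e^n\operatorname{per}(K)\le e^n\operatorname{per}(B).$$

This is (2). By (3), it follows that $\operatorname{per}(A)\le f(A)\le e^n\operatorname{per}(A)$.

The number of operations is $O(mn^3)=O(n^5)$. For rational input, Theorem 3.2 bounds all numbers in **IS**, including the $2n$ factors $p(v)$, by $O(n(L+\log n))$ bits. The final product therefore needs $O(n^2(L+\log n))$ bits. ∎

## 5 Conclusions

For the permanent, the useful outcome of scaling is an exactly regular matrix lying just below the scaled one. The pair $(p,K)$ also certifies the estimate: checking (1) and the line sums of $K$ takes $O(n^2)$ operations.

The paper [16] contains a separate algorithm for scaling to arbitrary row and column sums, with cost logarithmic in $1/\epsilon$. Theorem 1.1 does not depend on it, and we have not reproved it. For a flow-based treatment of that problem, see [17].
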